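\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dkl}{D_{\rm KL}}
\newcommand{\dtv}{D_{\rm TV}}
\newcommand{\dchi}{D_{\chi^2}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lb}{\bar\ell}
\newcommand{\Ns}{N_\star}

\title{Necessary Sample Size for Particle Filters with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter extends samples with given proposal kernels and selects among them as data arrive. We ask how many particles are needed to sample the filtering distribution when the resampling rule and the non-negative weights are arbitrary and cost nothing to compute. For every model with $T$ steps, this number is given by a minimax problem for $\chi^2$ divergences, up to a change $\eta$ in the total variation error and a factor of order $T/\eta^3$. For $d$ independent copies of a fixed model we find its exact exponential rate in $d$. The answer is not the divergence between forecast and filter. Consider $d$ independent Brownian motions on the circle, observed for unit time through a smooth non-constant function in white noise, with particles that follow the signal dynamics and are resampled at small intervals $\Delta$. That divergence is $O(d\Delta)$, whereas the logarithm of the optimal sample size is of order $d\sqrt\Delta$, up to an additive term of order $\log(1/\Delta)$. In particular, for $\Delta$ of order $d^{-\gamma}$, polynomially many particles suffice if and only if $\gamma\ge2$. For a Gaussian random walk we identify the leading constant in this square-root law. The weights that attain our bounds use exact knowledge of the filter, so the results locate an information barrier and do not provide a practical algorithm.
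\end{abstract}

\noindent\emph{Some key words:} Curse of Dimension; Information Theory; Particle Filter; Resampling; Sample Size.

\section{Introduction}

Let $Y=(Y_0,\ldots,Y_T)$ be observations revealed one at a time, and let $\Q_0,\ldots,\Q_T$ be \emph{proposal} kernels, typically the dynamics of a hidden signal. A particle filter keeps $N$ samples, extends them with the proposals, and duplicates or discards them in response to the data. It returns a weighted empirical measure
\begin{equation}\label{eq:measure}
\pi^N:=\sum_{n=1}^N w^n\delta_{v_T^n},
\end{equation}
which is used to approximate a \emph{target}, typically the conditional law of the final state of the signal.

For one step of importance sampling, \citet{SA} observed that no probability vector of weights is further from uniform than $\log N$ in Kullback-Leibler divergence, or $N-1$ in $\chi^2$ divergence, and deduced necessary conditions on $N$. Because that bound holds for all weights, it attributes failure to a lack of information in the samples. Our aim is to find the corresponding barrier for many steps: the smallest $N$ at which \emph{some} resampling rule succeeds, however biased or expensive it may be.

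The main idea is as follows. Draw a particle from \eqref{eq:measure}, let $X_{0:T}$ be its ancestral path, and let $\mu$ be the joint law of this path and the data. If only the final state has to be correct, then $\mu$ need not resemble the true model, and we call it a \emph{surrogate}. The ancestor at time $t$ was one of $N$ particles created before $Y_{t+1:T}$ was seen. This forces
\begin{equation}\label{eq:heuristic}
\underbrace{I(X_{0:t-1};Y_{t+1:T}\mid Y_{0:t})}_{\text{storage}}
+\underbrace{E\,\dkl\bigl\{\mu(dx_t\mid X_{0:t-1},Y)\,\big\|\,\Q_t\bigr\}}_{\text{steering}}\le\log N .
\end{equation}
The first term pays for keeping enough distinct parents to suit the data still to come. The second pays for giving each parent enough children that one of them moves in the desired way. Theorems \ref{thm:nec} and \ref{thm:suf} show that a $\chi^2$ version of \eqref{eq:heuristic} is necessary, and is sufficient up to a factor that depends only on $T$ and the accuracy. No mixing, moment or regularity assumption is needed. Theorem \ref{thm:rate} shows that, for $d$ independent copies of a fixed model, the optimal sample size is $\exp\{dR+o(d)\}$. Here $R$ is obtained by maximizing the left-hand side of \eqref{eq:heuristic} over $t$ and minimizing over the one-copy surrogates that have the right target.

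The trade-off between the two terms produces a new scale. Suppose that $d$ diffusing coordinates are observed in white noise, and that selection takes place at intervals $\Delta$. The data of the last $\tau$ units of time can be handled by storage, at a cost of order $d\tau$. Older data can be handled by steering. Each coordinate must then be moved a distance $\sqrt\tau$ in time $\tau$, at a cost of order $d\Delta/\tau$ per step. The best choice is $\tau=\sqrt\Delta$, which suggests that $\log N$ is of order $d\sqrt\Delta$. Theorem \ref{thm:circle} proves this, up to a term of order $\log(1/\Delta)$, for independent Brownian motions on the circle with a smooth nonlinear observation function. Theorem \ref{thm:gauss} finds the leading constant for a Gaussian random walk.

Two consequences stand out. In the circle model with $\Delta$ of order $d^{-\gamma}$ and $1<\gamma<2$, the divergence between forecast and filter tends to zero at every step, and yet every resampling rule needs superpolynomially many particles. Closeness of target and proposal in each step therefore does not remove the curse of dimension. For $\gamma\ge2$, on the other hand, a suitable rule needs only polynomially many particles. In that regime no argument that applies to all weights can establish a curse of dimension.

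We end with the related literature and an outline. For one step, \citet{CD} showed that the exponential of the Kullback-Leibler divergence is the right sample size when the log-density is concentrated, and \citet{APSS} gave sufficient conditions in terms of the $\chi^2$ divergence. See \citet{BS} for normalizing constants under general $f$-divergences. Selecting one of $N$ samples by an arbitrary rule is studied by \citet{BP}, and is related to channel simulation \citep{HJMR,Cuff}, where mutual information measures the size of a codebook just as it does in \eqref{eq:heuristic}. The collapse of importance weights in one filtering step is analysed by \citet{BBL} and \citet{SBM}. In continuous time, \citet{SKP} gave numerical and heuristic evidence that resampling does not prevent exponential growth, and noted that a scheme which does had not been ruled out. Theorem \ref{thm:circle} decides this question for the circle model, with resampling understood in the widest sense. \citet{Gol} bound the sampling error of standard sequential Monte Carlo by divergences from its intermediate targets. They also prove a worst-case lower bound of order $\log T/\log\log T$ for all rules that cannot look ahead. We know of no earlier matching bounds for arbitrary rules and a given model.

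Several of our tools are borrowed. Artificial path laws with a prescribed final marginal come from \citet{DDJ}, branching filters from \citet{CDL}, the decomposition of a variance over generations from \citet{DM}, and the truncation of large densities from \citet{CD}. Moving particles along the filter by a control is the idea behind \citet{YMM} and \citet{Reich}. Here the control has to be realized by selection alone.

Section \ref{sec:background} defines the class of algorithms. Section \ref{sec:surrogates} introduces surrogates and their divergences. The general results are in Section \ref{sec:main}, the square-root laws are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

Notation: All spaces are standard Borel and all functions are measurable. We write $x_{s:t}=(x_s,\ldots,x_t)$ and $\nu(F)=\int F\,d\nu$. For $g=d\mu/d\nu$ we set $\dkl(\mu\|\nu)=\mu(\log g)$ and $\dchi(\mu\|\nu)=\mu(g)-1$. The total variation distance is $\dtv(\mu,\nu)=\sup_{0\le F\le1}\{\mu(F)-\nu(F)\}$. Mutual information is denoted by $I$, and the $L^k$ norm of a random variable by $\|\cdot\|_k$. We use the Donsker--Varadhan formula $\dkl(\mu\|\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$, with the supremum over bounded $f$.

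\section{Particle Filter Background}\label{sec:background}

The law of $Y$ and the kernels $\Q_t(dx_t\mid x_{0:t-1},y_{0:t})$ are arbitrary but fixed. A particle of generation $t$ is a path $x_{0:t}$. Generation $-1$ consists of the empty path.

\begin{definition}\label{def:alg}
A \emph{selection algorithm} with $N$ particles proceeds as follows. At each time $t=0,\ldots,T$ it chooses parents $a_t^1,\ldots,a_t^N$ from generation $t-1$, with repetition allowed. It appends one new state to each parent, which gives generation $t$, denoted $v_t^1,\ldots,v_t^N$. At time $T$ it also chooses weights $w^n\ge0$ that sum to one. We require only that
\begin{itemize}
\item[i)] everything produced up to time $t$ is a function of $Y_{0:t}$ and of a random seed independent of $Y$;
\item[ii)] given $Y$ and the parents at time $t$, the state appended to $a_t^n$ has law $\Q_t(\cdot\mid a_t^n,Y_{0:t})$.
\end{itemize}
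\end{definition}

With the appropriate kernels, the class contains the bootstrap, auxiliary and optimal-proposal filters under any resampling schedule. It also allows tempered, clipped or learned weights, and dependence among the new states. It excludes methods that move particles other than through $\Q_t$, that return to an earlier generation, or that splice coordinates of different particles, as the local filters of \citet{RvH} do.

The target is specified by a function $\psi$ of the path and a joint law $\p$ for $(\psi(X_{0:T}),Y)$, whose second marginal is the law of $Y$. In filtering, $\psi(x_{0:T})$ is the final state and $\p$ is the joint law of the final state of the signal and the data. Let $V$ be a path drawn from \eqref{eq:measure}. The \emph{error} of the algorithm is the total variation distance between $\p$ and the law of $(\psi(V),Y)$. We study
\[
\Ns(\epsilon):=\inf\{N:\text{ some selection algorithm with $N$ particles has error at most }\epsilon\}.
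\]

\begin{remark}
Sampling and integration need essentially the same sample size. For a test function $0\le\phi\le1$ put $\hat\phi=\sum_nw^n\phi(\psi(v_T^n),Y)$. If $E|\hat\phi-\p(\phi\mid Y)|\le\epsilon$ for every such $\phi$, then the error is at most $\epsilon$. Conversely, if the error is at most $\epsilon$, then pooling $k$ independent runs on the same data gives $E|\hat\phi-\p(\phi\mid Y)|\le\epsilon+1/(2\sqrt k)$ for every such $\phi$.
\end{remark}

\section{Surrogate Models and their Divergences}\label{sec:surrogates}

Let $\Q$ be the law of $(X_{0:T},Y)$ when $Y$ has its given law and, conditionally on $Y$, the path is drawn from the proposals. Under $\Q$, and given $(X_{0:t-1},Y_{0:t})$, the variables $X_t$ and $Y_{t+1:T}$ are independent. The first has law $\Q_t$ and the second has its conditional law given $Y_{0:t}$. Denote this product kernel by $K_t$. It turns a function $F(x_{0:t},y)$ into a function $K_tF(x_{0:t-1},y_{0:t})$.

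A \emph{surrogate} is a probability measure $\mu\ll\Q$ under which $Y$ has its given law. It defines one importance sampling problem for each $t$. The target $\mu_t$ is the law of $(X_{0:t},Y)$ under $\mu$. The proposal $\nu_t$ draws $(X_{0:t-1},Y_{0:t})$ from $\mu$ and the remaining variables from $K_t$. To describe their densities, let $\ell=d\mu/d\Q$, let $\ell_t(x_{0:t},y)$ be the integral of $\ell$ over $x_{t+1:T}$ against the proposals, and put
\[
\lb_t:=K_t\ell_t,\qquad g_t:=\ell_t/\lb_t ,
\]
with $g_t=0$ where $\lb_t$ is zero or infinite. Then $\mu_t$ and $\nu_t$ have densities $\ell_t$ and $\lb_t$ with respect to the corresponding marginal of $\Q$. Thus $g_t=d\mu_t/d\nu_t$, and $K_tg_t\le1$ everywhere. Almost surely under $\Q$,
\begin{equation}\label{eq:tower}
\lb_0=1,\qquad K_t\lb_{t+1}=\lb_t .
\end{equation}

Define $D_t(\mu):=\dkl(\mu_t\|\nu_t)$. This is a convex function of $\mu$, since $\mu_t$ and $\nu_t$ are linear in $\mu$. The chain rule, with $Y_{t+1:T}$ revealed before $X_t$, gives
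\begin{equation}\label{eq:split}
D_t(\mu)=I_t+S_t,
\end{equation}
where $I_t$ and $S_t$ are the storage and steering terms in \eqref{eq:heuristic}. Revealing $X_t$ first gives
\begin{equation}\label{eq:split2}
D_t(\mu)\ge I(X_{0:t};Y_{t+1:T}\mid Y_{0:t}).
\end{equation}

\begin{lemma}\label{lem:union}
Let $\mu$ be the law of $(V,Y)$ for a selection algorithm with $N$ particles. Then $\mu(F)\le N$ for every non-negative function $F(x_{0:t},y)$ with $K_tF\le1$. Moreover $\mu\le N^{T+1}\Q$.
\end{lemma}

\begin{proof}
By i) and ii), given $(a_t^n,Y_{0:t})$, the new state and $Y_{t+1:T}$ have joint law $K_t$. Since $V_{0:t}$ belongs to generation $t$, every $F(x_{0:t},y)\ge0$ satisfies
\[
\mu(F)\le\sum_{n=1}^NE\,F(v_t^n,Y)=\sum_{n=1}^NE\,K_tF(a_t^n,Y_{0:t}).
\]
This proves the first claim. For $t=0$ the last sum equals $N\Q(F)$. For $t\ge1$ it is at most $N\sum_nE\,K_tF(v_{t-1}^n,Y_{0:t})$. As $\Q(K_tF)=\Q(F)$, induction gives $\sum_nE\,F(v_t^n,Y)\le N^{t+1}\Q(F)$.
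\end{proof}

\section{Main Results. Necessary and Sufficient Sample Size}\label{sec:main}

\begin{theorem}[Necessary sample size]\label{thm:nec}
For every selection algorithm with $N$ particles, the law $\mu$ of $(V,Y)$ is a surrogate, and for $0\le t\le T$,
\[
\dchi(\mu_t\|\nu_t)\le N-1,\qquad \dkl(\mu_t\|\nu_t)\le\log N .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:union} gives $\mu\ll\Q$ and, with $F=g_t$, also $\mu(g_t)\le N$. The second bound follows by Jensen's inequality.
\end{proof}

These are the barriers of \citet{SA}, one for each time. The next result shows that there are essentially no others.

\begin{theorem}[Sufficient sample size]\label{thm:suf}
Let $\mu$ be a surrogate, $N\ge1$ and $L\in[1,\infty]$. There is a selection algorithm with $N$ particles for which the total variation distance between $\mu$ and the law of $(V,Y)$ is at most
\[
\mu\Bigl(\max_tg_t>L\Bigr)+2\Bigl[\frac1N\sum_{t=0}^T\mu\{\min(g_t,L)\}\Bigr]^{1/3}.
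\]
\end{theorem}

\begin{proof}
Let $\Sigma$ be the sum in the statement, which we may assume finite, and let $M=\Sigma^{1/3}N^{2/3}$. Consider the following branching process. The empty path has a Poisson number of children with mean $M$. At time $t\ge1$, each particle of generation $t-1$ has an independent Poisson number of children with mean $\lb_t/\lb_{t-1}$. Each child is extended independently by $\Q_t$. Step $t$ uses only $Y_{0:t}$. By \eqref{eq:tower}, $\lb_t$ vanishes almost surely where $\lb_{t-1}$ does. Induction therefore shows that, given $Y$, generation $t$ has mean measure
\begin{equation}\label{eq:intensity}
M\,\lb_t\;\Q(dx_{0:t}\mid Y).
\end{equation}

Let $Z_t$ be the size of generation $t$. Condition on $Y_{0:t}$ and on the process up to the moment just before the states $x_t$ are drawn. By \eqref{eq:tower}, each member of generation $t$ then has one child on average. So $Z_t$ is a non-negative martingale with mean $M$, and $\max_tZ_t>N$ has probability at most $M/N$.

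Define the random measure
\[
\Gamma(F):=\frac1M\sum_{v\text{ in generation }T}g_T(v,Y)F(v,Y).
\]
By \eqref{eq:intensity}, $E\{\Gamma(F)\mid Y\}=\mu(F\mid Y)$. The algorithm runs the branching process, padded to $N$ particles with dummies that are otherwise ignored, and returns $\bar\Gamma=\Gamma/\Gamma(1)$. If $\Gamma(1)=0$, let $\bar\Gamma$ be any admissible output. If some $Z_t$ exceeds $N$, the algorithm continues arbitrarily. For $0\le F\le1$ we have $\Gamma(F)-\bar\Gamma(F)\le\{\Gamma(1)-1\}_+$. Since $E\,\Gamma(1)=1$,
\begin{equation}\label{eq:tv}
\mu(F)-E\,F(V,Y)\le E\{\Gamma(1)-1\}_++M/N=E\{1-\Gamma(1)\}_++M/N .
\end{equation}

Let $G=\{\max_tg_t\le L\}$ and $f_t=g_t\,\mu(G\mid X_{0:t},Y)$, so that $f_t\le g_t1_{\{g_t\le L\}}$. Let $W_t$ be $M^{-1}$ times the sum of $f_t$ over generation $t$, and let $W_{-1}=\mu(G\mid Y)$. Because $\lb_tf_t=\Q(\ell1_G\mid X_{0:t},Y)$, the sequence $W_t$ is a martingale given $Y$, and $W_T=\Gamma(G)$. Given $Y$ and the earlier generations, generation $t$ is a Poisson process. Hence, by \eqref{eq:intensity},
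\[
E(W_t-W_{t-1})^2=M^{-1}\Q(\lb_tf_t^2)\le M^{-1}\mu\{\min(g_t,L)\}.
\]
Summing over $t$ gives $E(W_T-W_{-1})^2\le\Sigma/M$, and so
\[
E\{1-\Gamma(1)\}_+\le E(1-W_T)_+\le\mu(G^c)+(\Sigma/M)^{1/2}.
\]
Insert this in \eqref{eq:tv}, and note that $(\Sigma/M)^{1/2}=M/N=(\Sigma/N)^{1/3}$.
\end{proof}

\begin{corollary}\label{cor:chi}
Let $N_{\chi^2}(\epsilon):=1+\inf_\mu\max_t\dchi(\mu_t\|\nu_t)$, where the infimum is over the surrogates under which the law of $(\psi(X_{0:T}),Y)$ is within $\epsilon$ of $\p$ in total variation. For every $\epsilon\ge0$ and $\eta>0$,
\[
\Ns(\epsilon)\ge N_{\chi^2}(\epsilon),\qquad
\Ns(\epsilon+\eta)\le1+8(T+1)\eta^{-3}N_{\chi^2}(\epsilon).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:nec} for the first bound. For the second, apply Theorem \ref{thm:suf} with $L=\infty$ to a nearly optimal surrogate.
\end{proof}

\begin{remark}
The branching process above is an ordinary particle filter for the model $\mu$, and its unnormalized estimates are unbiased for that model. Hence the output law of any selection algorithm, however biased, is reproduced within $\eta$ by an ordinary filter for a different model, at the price of a factor of order $(T+1)/\eta^3$ in sample size. Up to this factor, the freedom to choose the weights is the freedom to choose the model.
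\end{remark}

We now take $d$ independent copies of a fixed model. The data consist of $d$ independent copies of $Y$, the proposals are the product kernels, $\psi$ acts on each coordinate, and the target is $\p^{\otimes d}$. Selection acts on whole $d$-dimensional particles. Write $\Ns^{(d)}(\epsilon)$ for the optimal sample size. For one copy, define
\begin{equation}\label{eq:R}
R:=\inf\Bigl\{\max_{0\le t\le T}D_t(\mu):\ \mu\text{ is a surrogate under which }(\psi(X_{0:T}),Y)\sim\p\Bigr\}\in[0,\infty].
\end{equation}
This is a convex optimization problem.

\begin{theorem}[Exact exponent]\label{thm:rate}
For every one-copy model and every $\epsilon\in(0,1)$,
\[
\lim_{d\to\infty}d^{-1}\log\Ns^{(d)}(\epsilon)=R .
\]
\end{theorem}

\begin{proof}
Suppose that $\mu$ is feasible in \eqref{eq:R} and that $\max_tD_t(\mu)<R'<R''<\infty$. For the surrogate $\mu^{\otimes d}$, each $\log g_t$ is a sum of $d$ independent and identically distributed terms with mean $D_t(\mu)$. Take $L=e^{dR'}$ and $N=\lceil e^{dR''}\rceil$. By the law of large numbers the bound in Theorem \ref{thm:suf} tends to zero. So the upper limit is at most $R$.

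Conversely, suppose that for infinitely many $d$ there is an algorithm with $N\le e^{dR'}$ particles and error at most $\epsilon$. We show that $R\le R'$. Let $\mathcal F_t$ be the set of bounded functions $f(x_{0:t},y)$ with $K_te^f\le1$. For any bounded $f$, the function $f-\log K_te^f$ lies in $\mathcal F_t$, and by Jensen's inequality its mean under a surrogate $\mu$ is at least $\mu_t(f)-\log\nu_t(e^f)$. Hence $D_t(\mu)\le\sup_{f\in\mathcal F_t}\mu(f)$. It therefore suffices to find a probability measure $\mu\ll\Q$ that satisfies all the linear constraints
\begin{equation}\label{eq:constraints}
\mu(f)\le R'+\delta,\qquad\bigl|\mu\{\phi(\psi(X_{0:T}),Y)\}-\p(\phi)\bigr|\le\delta,
\end{equation}
where $f\in\bigcup_t\mathcal F_t$, $\phi$ is bounded and $\delta>0$.

Fix finitely many of these constraints. Let $\hat\mu$ be the empirical measure of the $d$ coordinates of $(V,Y)$. Lemma \ref{lem:union}, applied in the product model, gives $E\exp\{d\hat\mu(f)\}\le N$. So $\hat\mu$ violates a given constraint of the first kind with probability at most $e^{-d\delta}$. By the law of large numbers under $\p^{\otimes d}$, it satisfies the chosen constraints of the second kind with probability at least $1-\epsilon-o(1)$. For some large $d$, the event $A$ that $\hat\mu$ satisfies all the chosen constraints thus has probability at least $c=(1-\epsilon)/2$. The measure $\mu_A=E(\hat\mu\mid A)$ satisfies them too.

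By Lemma \ref{lem:union}, the law of $(V,Y)$ given $A$ is at most $c^{-1}N^{T+1}\Q^{\otimes d}$. The measure $\mu_A$ is the average of its $d$ marginals. Kullback-Leibler divergence is convex, and is superadditive against a product measure, so
\[
\dkl(\mu_A\|\Q)\le(T+1)R'+\log(1/c).
\]
The probability densities that obey this bound form a convex, closed and uniformly integrable subset of $L^1(\Q)$, which is weakly compact by the Dunford--Pettis theorem. Each constraint in \eqref{eq:constraints} defines a weakly closed set, and we have shown that any finitely many have a common point in this compact set. Hence they all do.
\end{proof}

\begin{remark}\label{rem:paths}
If the filter is wanted at all times up to $T$, one may run a separate population for each final time. The exponent is then the largest of the individual exponents. If whole trajectories are wanted, so that $\psi$ is the identity, then $\p$ is the only candidate in \eqref{eq:R}, and \eqref{eq:split2} gives $R\ge I(X_0;Y_{1:T}\mid Y_0)$, computed under $\p$. Resampling more often cannot reduce this quantity. The examples below show that the filtering distribution behaves very differently.
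\end{remark}

\section{Examples}\label{sec:examples}

In both examples $Y_0$ is constant, the proposals are the signal dynamics, and the target is the filter at the final time.

\subsection{A nonlinear model}

Let $H$ be a smooth non-constant function on the circle $\mathbb R/\mathbb Z$. One copy of the model consists of a Brownian motion $X(s)$ on the circle, $0\le s\le1$, with $X(0)$ uniform, and the observation
\[
dY(s)=H\{X(s)\}\,ds+dB'(s),
\]
where $B'$ is an independent Brownian motion. Let $\Delta=1/T$. The state $x_0$ is the initial position. For $t\ge1$, the state $x_t$ is the segment of the path on $[(t-1)\Delta,t\Delta]$, and $Y_t$ consists of the increments of $Y$ on that interval. The function $\psi$ returns the position at time $1$. Thus the data and the target do not depend on $\Delta$, which only sets how often selection is allowed.

With $d$ copies, the expected Kullback-Leibler divergence of the filter from the forecast in one step is a conditional mutual information between the signal and $Y_t$. Comparing the law of $Y_t$ given the signal with Wiener measure bounds it by $d\Delta\sup H^2/2$.

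\begin{theorem}[Square-root law]\label{thm:circle}
Let $\epsilon\in(0,1)$. There are constants $C,\Delta_0>0$, depending only on $H$ and $\epsilon$, such that for all $d\ge1$ and $\Delta=1/T\le\Delta_0$,
\[
C^{-1}d\sqrt\Delta\le\log\{1+\Ns^{(d)}(\epsilon)\}\le C\bigl\{d\sqrt\Delta+\log(1/\Delta)\bigr\}.
\]
In particular, if $T=\lceil d^\gamma\rceil$ with $\gamma>0$, then $\Ns^{(d)}(\epsilon)$ grows at most polynomially in $d$ if and only if $\gamma\ge2$.
\end{theorem}

We need some routine estimates on the density $p_s$ of $X(s)$ given the observations up to time $s$, for one copy.

\begin{lemma}\label{lem:filter}
The density $p_s(x)$ has a positive version that is jointly continuous together with its derivatives in $x$. For all $j$ and $k$, the norms $\|1/p_s(x)\|_k$ and $\|\partial_x^jp_s(x)\|_k$ are bounded uniformly in $s$ and $x$, and $\|p_s(x)-p_r(x)\|_k\le C_k|s-r|^{1/2}$.
\end{lemma}

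\begin{proof}
We use the Kallianpur--Striebel formula and the Zakai equation \citep[Chapters 3 and 7]{BC}. Here they state that $p_s=\sigma_s/\int\sigma_s\,dx$, where
\[
\sigma_s(x)=E_\beta\exp\Bigl\{\int_0^sH(x+\beta_r-\beta_s)\,dY(r)-\frac12\int_0^sH(x+\beta_r-\beta_s)^2\,dr\Bigr\},
\]
and that $d\sigma_s=\frac12\sigma_s''\,ds+H\sigma_s\,dY(s)$. The expectation is over an independent Brownian motion $\beta$. The law of $Y$ has density $\int\sigma_1\,dx$ with respect to Wiener measure.

Work first under Wiener measure. For fixed $\beta$, the exponent and each of its $x$-derivatives are Gaussian with bounded mean and variance. The inequalities of Jensen and H\"older then bound all moments of $1/\sigma_s(x)$ and $\partial_x^j\sigma_s(x)$. The Zakai equation and the Burkholder--Davis--Gundy inequality give the increment bound for $\sigma$ and its derivatives. Kolmogorov's criterion gives H\"older continuous versions. The function $\sigma$ has no zero, because $\iint\sigma^{-k}\,dx\,ds<\infty$ for all $k$. H\"older's inequality transfers these bounds to $p$ and to the true law of $Y$.
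\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
The constant $C$ may change from line to line, and $i$ indexes the $d$ coordinates.

\emph{Lower bound.} Let $k=\lceil\Delta^{-1/2}\rceil$, $\tau=k\Delta$ and $t_0=T-k$, so that $\sqrt\Delta\le\tau\le2\sqrt\Delta$. Let $\xi_i$ be $Y_i(1)-Y_i(1-\tau)$ minus its conditional mean given $Y_{0:t_0}$. It is the sum of a Brownian increment and an independent term of size at most $C\tau$. Given $Y_{0:t_0}$, the $\xi_i$ are therefore independent, centred and sub-Gaussian with variance proxy $C\tau$. Consider the statistic
\[
S=\sum_{i=1}^dH\{X_i(1)\}\,\xi_i .
\]
Under the target, $\int_{1-\tau}^1H\{X_i(s)\}ds$ is within $C\tau^{3/2}$ of $\tau H\{X_i(1)\}$ in $L^2$. So each term of $S$ has mean
\[
\tau E\Var[H\{X_i(1)\}\mid Y_{0:t_0}]+O(\tau^{3/2})\ge v\tau-C\tau^{3/2},\qquad v:=E\Var[H\{X_i(1)\}\mid Y].
\]
Here $v>0$, because $p_1>0$ and $H$ is not constant. Each term has variance at most $C\tau$. For small $\Delta$, Chebyshev's inequality gives $S\ge vd\tau/2$ with probability at least $1-C/(d\tau)$. Evaluated at the output of an algorithm with error at most $\epsilon$, the statistic must then satisfy
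\begin{equation}\label{eq:Slow}
E\,S_+\ge\{1-\epsilon-C/(d\tau)\}\,vd\tau/2 .
\end{equation}

Along the output path, write
\[
S=\sum_iH\{X_i(1-\tau)\}\xi_i+\sum_{t>t_0}\sum_i\delta_{t,i}\,\xi_i,
\]
where $\delta_{t,i}$ is the increment of $H$ along coordinate $i$ in step $t$. Bound each of these $k+1$ sums over $i$ by its maximum over the corresponding generation. Recall that the expected positive part of the maximum of $N$ centred sub-Gaussian variables with variance proxy $\sigma^2$ is at most $\{2\sigma^2\log(1+N)\}^{1/2}$, whatever their dependence.

By i), for each particle of generation $t_0$ the first sum is centred and sub-Gaussian with proxy $Cd\tau$. By ii) and It\^o's formula, for each particle of generation $t$ and conditionally on $Y$, the sum $\sum_i\delta_{t,i}\xi_i$ is a centred sub-Gaussian variable with proxy $C\Delta|\xi|^2$, plus a term of size at most $C\Delta\sqrt d\,|\xi|$. Since $E|\xi|\le C\sqrt{d\tau}$ and $k\sqrt\Delta\le2$, we obtain
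\[
E\,S_+\le C\{d\tau\log(1+N)\}^{1/2}+Cd\tau^{3/2}.
\]
Together with \eqref{eq:Slow}, this gives $\log(1+N)\ge d\tau/C$ when $\Delta$ is small and $d\tau$ exceeds a constant. If $d\tau$ is below that constant, the claim follows from $N\ge1$.

\emph{Upper bound.} Now let $\tau=\sqrt\Delta$. We first build a surrogate for one copy. Put $p_s=1$ for $s<0$, and define
\[
\rho_s=\frac1\tau\int_{s-\tau}^sp_r\,dr,\qquad
b_s(x)=\frac1{\rho_s(x)}\Bigl\{\frac12\rho_s'(x)-\int_0^x\frac{p_s(z)-p_{s-\tau}(z)}\tau\,dz\Bigr\}.
\]
The drift $b_s$ is periodic and smooth in $x$, is continuous in $s$, and uses only the observations up to time $s$. It satisfies $\partial_s\rho=\rho''/2-(b\rho)'$. Let $\mu^0$ be the surrogate under which, given $Y$, the path starts uniformly and solves $dX=b_s(X)\,ds+dB$, with $B$ a Brownian motion. Then $X(s)$ has density $\rho_s$ given $Y$. Define
\[
d\mu=\Phi\,d\mu^0,\qquad\Phi=p_1\{X(1)\}/\rho_1\{X(1)\}.
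\]
This surrogate has exactly the required target. Lemma \ref{lem:filter}, with the inequalities of Jensen and H\"older, gives
\begin{equation}\label{eq:moments}
\mu^0(\Phi^2)=1+E\int\frac{(p_1-\rho_1)^2}{\rho_1}\,dx\le1+C\tau,\qquad
\mu^0\bigl[|b_s\{X(s)\}|^k\bigr]\le C_k\tau^{-k/2}.
\end{equation}

Pass to the $d$-fold products without changing notation, so that $\mu^0(\Phi^2)\le e^{Cd\tau}$. Mark the densities that belong to $\mu^0$ with a superscript $0$. Under $\mu^0$ the path does not anticipate the data. Girsanov's theorem thus gives
\[
g_t^0=\exp\Bigl(\sum_i\int b_i\,dB_i+\frac{A_t}2\Bigr),\qquad A_t=\sum_i\int b_i^2\,ds,
\]
where $b_i$ is the drift along coordinate $i$ and the integrals are over step $t$. For $t=0$ we have $g_0^0=1$ and $A_0=0$. Write
\[
g_t=F_1F_2F_3^2\,e^{A_t},\qquad F_1=\ell_t/\ell_t^0,\quad F_2=\lb_t^0/\lb_t,\quad F_3=(g_t^0e^{-A_t})^{1/2}.
\]
Since $F_1$ is a conditional mean of $\Phi$ under $\mu^0$, we have $\mu(F_1)=\mu^0(F_1^2)\le e^{Cd\tau}$. Next, $\mu(F_2)\le\Q(\lb_t^0)=1$. Finally $\mu^0(F_3^2)\le1$, so $\mu(F_3)\le e^{Cd\tau}$ by the Cauchy--Schwarz inequality. Hence each $F_j$ exceeds $e^{Cd\tau}\Delta^{-2}$ with $\mu$-probability at most $\Delta^2$.

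Under $\mu$, the variable $A_t$ is a sum of $d$ independent terms. By \eqref{eq:moments} and the Cauchy--Schwarz inequality for one copy, each term has $L^6$ norm at most $C\Delta/\tau=C\tau$. So $A_t$ has mean at most $Cd\tau$ and sixth central moment at most $Cd^3\tau^6$. It exceeds its mean by more than $1+d\tau$ with probability at most $Cd^3\tau^6/(1+d\tau)^6\le C\tau^3$.

Taking $L=\Delta^{-8}\exp(1+Cd\tau)$ with $C$ large enough, we conclude that
\[
\mu\Bigl(\max_tg_t>L\Bigr)\le(T+1)(3\Delta^2+C\tau^3)\le C\sqrt\Delta .
\]
For small $\Delta$, Theorem \ref{thm:suf} with $N=\lceil64(T+1)L/\epsilon^3\rceil$ gives error at most $\epsilon$.
\end{proof}

\subsection{A Gaussian model}

Let $0<\Delta<1$. One copy of the model is now
\[
X_0\sim\mathcal N(0,1),\qquad X_t\mid X_{t-1}\sim\mathcal N(X_{t-1},\Delta),\qquad Y_t\mid X_t\sim\mathcal N(X_t,1+1/\Delta),
\]
for $1\le t\le T$, with independent noises. This is a discretization, with step $\Delta$, of Brownian motion observed in white noise. By the Kalman recursion the filter at time $t$ is $\mathcal N(\hat x_t,1)$, where $\hat x_t=\sqrt\Delta\sum_{r\le t}\zeta_r$. The normalized innovations $\zeta_r$ are independent standard normal variables, and $\zeta_{1:t}$ carries the same information as $Y_{1:t}$.

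The constant in the square-root law is
\begin{equation}\label{eq:kappa}
\kappa:=\inf_{m,u}\ \operatorname*{ess\,sup}_{s>0}\Bigl\{\int_0^sm(a)^2\,da+\int_s^\infty u(a,s)^2\,da\Bigr\},
\end{equation}
where the infimum is subject to $m(a)+\int_0^au(a,s)\,ds=1$ for almost all $a>0$. Time is rescaled here, and runs backwards from the horizon. A fraction $m(a)$ of the innovation arriving at time $a$ is absorbed by storage. The rest is absorbed by steering, at rate $u(a,s)$.

\begin{theorem}[Sharp constant]\label{thm:gauss}
We have $\frac12\log5\le\kappa\le1$. If $\Delta\to0$ and $T\sqrt\Delta\to\infty$, then the exponent \eqref{eq:R} of the Gaussian model satisfies
\[
R=\{\kappa/2+o(1)\}\sqrt\Delta .
\]
\end{theorem}

\begin{proof}
The choice $m(a)=u(a,s)=1/(1+a)$ has cost $1$ at every $s$. For the lower bound on $\kappa$, average the cost against the density $e^{-s/2}/2$ and apply the Cauchy--Schwarz inequality to the constraint. The cost of any feasible pair is at least
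\[
\int_0^\infty\Bigl\{e^{-a/2}m(a)^2+\frac12\int_0^ae^{-s/2}u(a,s)^2ds\Bigr\}da\ge\int_0^\infty\frac{da}{5e^{a/2}-4}=\frac12\log5 .
\]

\emph{Step 1: discrete plans.} Put $h=\sqrt\Delta$ and $J_t=((T-t)h,(T-t+1)h]$. A \emph{plan} on $(t_0,T]$ consists of numbers $m_r$ and $u_{rt}$, for $t_0<r\le t\le T$, with $m_r+h\sum_{t\ge r}u_{rt}=1$. Its costs are
\[
c_t=h\sum_{r>t}m_r^2+h\sum_{t_0<r\le t}u_{rt}^2 .
\]
Take a feasible pair in \eqref{eq:kappa} with cost $c$. Average $m$ over $J_r$, and average $u1_{\{s<a\}}$ over $J_r\times J_t$. This gives a plan on $(0,T]$, and by Jensen's inequality $c_t\le c$ for $0\le t\le T$.

Conversely, take a plan on $(t_0,T]$ and let $n=T-t_0$. For $a\in J_T$ set $m=1$ and $u=0$. For $a\in J_{r-1}$, where $t_0+1<r\le T$, set $m(a)=m_r$, and set $u(a,s)=u_{rt}$ if $s\in J_t$ with $t\ge r$ and $u(a,s)=0$ otherwise. For $a>nh$ set $m=0$ and $u=1/a$. This pair is feasible in \eqref{eq:kappa}, and it shows that
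\begin{equation}\label{eq:embed}
\kappa\le\max_{t>t_0}c_t+h+1/(nh).
\end{equation}

\emph{Step 2: upper bound.} Take a plan on $(0,T]$ with all $c_t\le c$, where $\kappa<c\le2$. Let $\lambda=\sqrt{1-\Delta}$. Let $W_t$ be a centred Gaussian chain, independent of $\zeta$, with $E\,W_sW_t=\lambda^{|s-t|}$. Define a surrogate by
\[
X_t=W_t+\lambda^{T-t}B+\sum_{s=1}^tf_s,\qquad B=h\sum_rm_r\zeta_r,\qquad f_t=h^2\sum_{r\le t}u_{rt}\zeta_r .
\]
Then $X_T=W_T+\hat x_T$, so the target is met exactly.

The vector $(\lambda^{T-t})_t$ is the covariance of $W_{0:T}$ with $W_T$. Hence the laws of $(W_t+\lambda^{T-t}\beta)_t$ for two constants $\beta$ and $\beta'$ are at Kullback-Leibler divergence $(\beta-\beta')^2/2$. Given $\zeta_{1:t}$, the path $X_{0:t-1}$ is a function of this vector with $\beta=B$. Comparing with $\beta'=E(B\mid\zeta_{1:t})$ bounds the storage term:
\[
I_t\le\frac12\Var(B\mid\zeta_{1:t})=\frac{h^2}2\sum_{r>t}m_r^2 .
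\]
For $t\ge1$, given $X_{0:t-1}$ and $\zeta$, the increment $X_t-X_{t-1}$ is normal with variance $\Delta$ and mean $f_t+(1-\lambda)(\lambda^{T-t}B-W_{t-1})$. We have $1-\lambda\le h^2$, $\|B\|_2^2\le ch$ and $\|f_t\|_2^2\le ch^3$. Therefore
\[
S_t\le\frac{\{\|f_t\|_2+O(h^2)\}^2}{2h^2}=\frac{h^2}2\sum_{r\le t}u_{rt}^2+O(h^{3/2}).
\]
By \eqref{eq:split}, $D_t\le hc/2+O(h^{3/2})$ for $t\ge1$. Also $D_0\le\|B\|_2^2/2\le hc/2$. Letting $c$ decrease to $\kappa$ gives $R\le\kappa h/2+O(h^{3/2})$, uniformly in $T$.

\emph{Step 3: two estimates.} Let $\mu$ be feasible in \eqref{eq:R} with $\max_tD_t(\mu)\le D:=R+\Delta$. By Step 2, $D\le h$ for small $\Delta$. Fix $A\ge1$, and put $n=\lceil A/h\rceil$ and $t_0=T-n$, which is eventually non-negative. From now on expectations are under $\mu$, and constants may depend on $A$.

We use two consequences of the Donsker--Varadhan formula. A law at divergence $x$ from $\mathcal N(0,\sigma^2\,\mathrm{Id})$ has a mean of squared norm at most $2\sigma^2x$. In dimension one, its second moment is at most $\sigma^2(4x+2)$. Thus $b_t:=E(X_t-X_{t-1}\mid X_{0:t-1},\zeta)$ satisfies $\|b_t\|_2^2\le2\Delta S_t$, and $\|X_t-X_{t-1}\|_2^2\le6\Delta$. Split the increments into $b_t$ and martingale differences. Since $nD\le A+1$, for $k\le n$ we get
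\begin{equation}\label{eq:increments}
\|X_{t+k}-X_t\|_2^2\le\bigl\{(6k\Delta)^{1/2}+k(2\Delta D)^{1/2}\bigr\}^2\le Ck\Delta .
\end{equation}
Next, by \eqref{eq:split2}, the conditional mean of $\zeta_{t+1:T}$ given $(X_{0:t},\zeta_{1:t})$ has expected squared norm at most $2D$. By the Cauchy--Schwarz inequality, every square-integrable function $U$ of $(X_{0:t},\zeta_{1:t})$ satisfies
\begin{equation}\label{eq:storage}
\sum_{r>t}(E\,U\zeta_r)^2\le2D\|U\|_2^2 .
\end{equation}
If $U$ is a function of $(X_{0:t-1},\zeta_{1:t})$, the same argument gives \eqref{eq:storage} with $I_t$ in place of $D$.

\emph{Step 4: storage cannot be renewed near the horizon.} For $r>t_0$ let $e_r=E\{(X_{r-1}-X_{t_0})\zeta_r\}$. Cut $(t_0,T]$ into at most $k=\lceil\sqrt n\rceil$ blocks of length at most $k$. For $r$ in a block $(t',t'']$, write
\[
X_{r-1}-X_{t_0}=(X_{t'}-X_{t_0})+(X_{r-1}-X_{t'}).
\]
Apply \eqref{eq:storage} at time $t'$ to the first term, once for each block. Apply it at time $r-1$ to the second term, once for each $r$. With \eqref{eq:increments}, this gives
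\begin{equation}\label{eq:renew}
\sum_{r>t_0}e_r^2\le CD(k\cdot n\Delta+n\cdot k\Delta)=O(h^{3/2}).
\end{equation}

\emph{Step 5: lower bound.} Let $U=X_{t_0}-\hat x_{t_0}$. The target is met, so $\|X_T-\hat x_T\|_2=1$ and $E\,X_T\zeta_r=h$. The first identity, with \eqref{eq:increments} and $\|\hat x_T-\hat x_{t_0}\|_2^2=n\Delta$, gives $\|U\|_2\le1+O(h^{1/2})$. The second reads, for $r>t_0$,
\[
h=E\,U\zeta_r+e_r+\sum_{t\ge r}E\,b_t\zeta_r .
\]
So $m_r=(E\,U\zeta_r+e_r)/h$ and $u_{rt}=E\,b_t\zeta_r/h^2$ form a plan on $(t_0,T]$. Fix $t>t_0$. Bound the first part of $c_t$ by \eqref{eq:renew} and by \eqref{eq:storage} with $I_t$, and the second part by Bessel's inequality. Since $I_t+S_t\le D\le h$,
\[
c_t\le\frac1h\bigl\{\|U\|_2(2I_t)^{1/2}+O(h^{3/4})\bigr\}^2+\frac{2S_t}h\le\frac{2D}h+O(h^{1/4}).
\]
Now \eqref{eq:embed} gives $\liminf2R/h\ge\kappa-1/A$, and $A$ is arbitrary.
\end{proof}

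Table \ref{tab:gauss} compares this exponent with two other natural quantities. Its last row follows from Remark \ref{rem:paths}. Indeed, in the true model $E\,X_0\zeta_r=\sqrt\Delta(1+\Delta)^{-r}$, so that
\[
I(X_0;Y)=-\frac12\log\Bigl\{1-\frac{1-(1+\Delta)^{-2T}}{2+\Delta}\Bigr\}.
\]
The barrier for the filter has the order of the geometric mean of the other two entries. It is far above the one-step divergence, and far below the cost of reproducing the true law of the trajectory.

\begin{table}[ht]
\centering
\caption{Three quantities per coordinate in the Gaussian model, as $\Delta\to0$ and $T\Delta\to\infty$.}\label{tab:gauss}
\medskip
\begin{tabular}{ll}
Expected divergence of filter from forecast & $\frac12\log(1+\Delta)\sim\Delta/2$\\[2pt]
Optimal exponent for sampling the filter & $\{\kappa/2+o(1)\}\sqrt\Delta$, \ $0.80<\kappa\le1$\\[2pt]
Optimal exponent for sampling trajectories & at least $\frac12\log2-o(1)$
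\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

With fixed proposals and arbitrary non-negative weights, a particle filter faces one information barrier at each time. These barriers concern the law of the surviving path, which the algorithm is free to choose as long as its endpoint is correct. Optimizing over that law determines the sample size within the margins of Corollary \ref{cor:chi}, and determines its exponent exactly in product models. In our two examples the optimum balances storage against steering, and the exponent is of order $\sqrt\Delta$.

The lower bounds hold however the weights are computed. The upper bounds use surrogates built from the exact filter, and it remains open whether a comparable gain can be obtained from a tractable approximation to it. Other open questions are the best dependence on $T$ in Corollary \ref{cor:chi}, the sharp constant for nonlinear models, and the form of the square-root law when the coordinates interact.

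\end{document}
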